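\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LS}{\mathcal{L}_S}
\newcommand{\LJ}{\mathcal{L}_{\mathrm{joint}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Price of Absence: Sharp Entropy-Aware Generalization Bounds for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model trained by Federated Learning (FL) has to serve clients with different data distributions, most of whom never take part in training. Wu, Xu, Zeng, Wang and Liu bounded a self-information weighted generalization gap in FL by the entropies of the data sources. We strengthen their theorem by removing the independence assumption, eliminating a term that grows with the sample space, and replacing the statistical error by its exact worst-case order for every choice of weights, sample sizes, local entropies and VC dimension $d$. We then determine the worst-case gap on non-participating clients up to universal constants. For $M$ clients with $n$ samples each, the minimax excess risk is $\Theta(\psi(M,I)+\psi(Mn,\bar H))$. Here $I$ bounds the mutual information between a client and one of its samples, $\bar H\ge\max\{1,I\}$ bounds the entropy of the population, and
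\[
\psi(m,I)=\sqrt{\frac{\min\{I,1\}}{m}}+\min\Bigg\{1,\ \frac{I}{\log(2+mI)},\ \sqrt{\frac dm},\ \sqrt{\frac{dI}{m\log(1+d)}}\Bigg\}.
\]
For unequal sample sizes, weighting clients by their capped sample sizes minimizes the worst-case gap up to a constant factor.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) trains a single model on data that stay with their owners~\cite{mcmahan}. The owners have different distributions, and in a large system only a few of them join the training. A guarantee must therefore cover two extrapolations: from the samples to the participating sources, and from those sources to all the others~\cite{yuan,hu}. The first should be easier when the sources have low entropy, and the second when they resemble one another. This suggests a quantitative question: \textbf{Given the entropies of the data sources, how large can the generalization gap of FL be?}

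Wu, Xu, Zeng, Wang and Liu~\cite{wu} approached this question through a risk $\LJ$ that weights each loss by the self-information of the outcome. Consider $M$ independent sources with entropies $H_i$ and joint entropy $J$, aggregation weights $\alpha_i$, a total of $N$ samples, and losses bounded by $b$ with VC dimension $d$. Their main result~\cite[Theorem 1]{wu} states that, with probability at least $1-\delta$, the minimizer $\hat h$ of the empirical risk $\LS$ satisfies
\begin{equation}\label{eq:old}
|\LJ(\hat h)-\LS(\hat h)|\le b\Big(J-\sum_i\alpha_iH_i\Big)+\mathcal E+Cb\sqrt{\frac dN}+b\sqrt{\frac{\log(1/\delta)}{2N}},
\end{equation}
where $\mathcal E$ is the sum of the losses of one hypothesis over the entire sample space.

\textbf{Motivation.} The bound~\eqref{eq:old} leaves three problems open. First, $\mathcal E$ can be as large as $b$ times the number of possible examples. Second, the statistical terms ignore both the entropies and the weights, and for unbalanced weights they are too small (Section~\ref{sec:ex}). Third, neither side involves the distribution of a non-participating client. We address all three and prove matching lower bounds.

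\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We sharpen~\eqref{eq:old} for arbitrarily dependent sources. The deterministic term becomes at most $b\max\{J,1\}$ and is attained. The statistical term becomes a function of the local entropies that is optimal up to a universal constant (Theorems~\ref{th:main} and~\ref{th:mainlow}).
\item We determine the worst-case gap on non-participating clients for all weights and sample sizes, with no logarithmic slack (Theorems~\ref{th:non} and~\ref{th:nonlow}). For equal sample sizes, no learning algorithm improves on the resulting rate (Corollary~\ref{cor:minimax}).
\item We derive aggregation weights that are optimal up to a constant factor, and a vanishing bound for client selection (Section~\ref{sec:methods}).
\end{itemize}

\section{Related Work}
Yuan et al.~\cite{yuan} model clients as draws from a meta-distribution and separate the participation gap from the out-of-sample gap. In this model, Hu, Li and Liu~\cite{hu} prove bounds that decay as $M^{-1/2}+(Mn)^{-1/2}$, and faster rates under further conditions. When heterogeneity is unrestricted, the best possible rate for a VC class is $\sqrt{d/M}$. We determine how this rate improves at each level of heterogeneity. Dwork, Hu and Shao~\cite{dwork} characterize the number of domains needed for a different goal, namely keeping the error below a threshold on most domains.

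Information-theoretic bounds for unseen clients were obtained by Wang, Long and Mao~\cite{wang} through conditional mutual information. Filatrella, Thobaben and Skoglund~\cite{filatrella} strengthened them using Wasserstein distances. Divergences between clients appear in~\cite{wang} and, for participating clients, in~\cite{sun,kavian}. These upper bounds depend on the algorithm and may be smaller than ours on particular instances. To our knowledge, no earlier work determines the joint dependence of the worst-case gap on entropy, heterogeneity, VC dimension and weights.

Several of our tools have precedents. Han, Jiao and Weissman~\cite{han} found the asymptotic rate $H/\log n$ for estimating one distribution of entropy $H$ in $\ell_1$. We borrow their division into frequent and rare points, and their hard instance consisting of an atom and a uniform part. Truncating a likelihood ratio is standard in soft covering~\cite{hayashi,cuff}. Both lines of work concern total variation and involve no hypothesis class. Interpolation between $\ell_1$ and $\ell_2$ is familiar from estimates for sums of independent variables~\cite{ms,latala}. Limiting the weight of data-rich users appears in heterogeneous mean estimation~\cite{cummings}.

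\section{Theoretical Framework}
We first treat fixed participating clients and then a population of clients. All proofs are in the appendix. Logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line.

\subsection{Preliminaries}
As in~\cite{wu}, the sample space $\mathcal Z=\mathcal X\times\mathcal Y$ is discrete (finite or countable). Client $i\in\{1,\dots,M\}$ has a source $Z_i\sim P_i$ and holds samples $Z_{i1},\dots,Z_{in_i}$ from $P_i$. Given the $P_i$, all $N=\sum_in_i$ samples are independent. The weights $\alpha$ form a deterministic probability vector. They induce sample weights $w_{ij}=\alpha_i/n_i$, so that $\|w\|_2^2=\sum_i\alpha_i^2/n_i$. For $h$ in a hypothesis class $\mathcal H$, put
\[
R_P(h)=\E_{Z\sim P}\,\ell(h,Z),\qquad R_\alpha(h)=\sum_i\alpha_iR_{P_i}(h),\qquad \LS(h)=\sum_{i,j}w_{ij}\,\ell(h,Z_{ij}).
\]
An empirical risk minimizer (ERM) $\hat h$ is a minimizer of $\LS$ over $\mathcal H$.

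\begin{assumption}[Bounded VC loss class]\label{as:vc}
The loss takes values in $[0,b]$. For each real $u$, the family of sets $\{z:\ell(h,z)>u\}$, $h\in\mathcal H$, has VC dimension at most $d$, where $d\ge1$.
\end{assumption}

This assumption is in force throughout. It holds when the loss class has VC-subgraph dimension at most $d$. Most of our lower bounds concern the \emph{classification setting}, in which $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is an arbitrary class of VC dimension $d\ge2$ and $\ell$ is the zero-one loss. There Assumption~\ref{as:vc} holds with $b=1$.

\begin{definition}[Joint self-information weighted risk~\cite{wu}]
Let $(Z_1,\dots,Z_M)$ have any joint mass function $p$ with marginals $P_i$ of finite entropy $H_i=H(P_i)$, and let $J=H(p)$. Define
\[
\LJ(h)=\E\Big[\sum_i\alpha_i\,\ell(h,Z_i)\log\frac1{p(Z_1,\dots,Z_M)}\Big].
\]
\end{definition}

The term $\mathcal E$ in~\eqref{eq:old} is $\sum_z\ell(h',z)$, where $h'$ maximizes $|\sum_i\alpha_i\E[\ell(h,Z_i)(\log\frac1{P_i(Z_i)}-1)]|$. We set $\mathcal E=\infty$ if no maximizer exists. We also write
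\[
\iota_i(z)=\E\Big[\log\frac1{p(Z_1,\dots,Z_M)}\,\Big|\,Z_i=z\Big],\qquad
\rho=\sum_i\alpha_i\,\E\big(1-\iota_i(Z_i)\big)_+\in[0,1].
\]

\begin{definition}[Local entropy complexity]
For $t>0$ and $\kappa\ge0$, let
\[
u_i(t)=\min\Big\{1,\frac{\alpha_i}{n_it}\Big\},\qquad r(\kappa,H)=\min\Big\{1,\frac{H}{\log\max\{2,\kappa,1/H\}}\Big\},
\]
with $r(\kappa,0)=0$. Define
\begin{equation}\label{eq:Phi}
\Phi=\inf_{t>0}\Big\{dt+\sum_i\alpha_i\,u_i(t)\,r\big(n_iu_i(t)^2,H_i\big)\Big\}.
\end{equation}
\end{definition}

Up to a constant, $r(\kappa,H)$ bounds the mass that a source of entropy $H$ places, outside its mode, on points of probability at most $1/\kappa$. Note that $\Phi$ is nondecreasing in each $H_i$.

\subsection{Federated Generalization for Participating Clients}

\begin{theorem}[Sharp entropy-aware generalization gap]\label{th:main}
Let $\delta\in(0,1)$ and $\Delta=Cb\,\Phi+b\|w\|_2\sqrt{\log(1/\delta)/2}$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $|R_\alpha(h)-\LS(h)|\le\Delta$ and
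\begin{equation}\label{eq:new}
|\LJ(h)-\LS(h)|\le\min\Big\{b(J-1)_++b\rho,\ \ b\Big(J-\sum_i\alpha_iH_i\Big)+\mathcal E\Big\}+\Delta .
\end{equation}
If the sources are independent and $J>0$, then on the same event
\begin{equation}\label{eq:norm}
|\LJ(h)/J-\LS(h)|\le b\|\alpha\|_\infty+\Delta .
\end{equation}
Moreover, $\E\sup_h|R_\alpha(h)-\LS(h)|\le Cb\,\Phi$.
\end{theorem}

\begin{remark}
Using $u_i(t)\le\alpha_i/(n_it)$ in~\eqref{eq:Phi}, or letting $t\to0$, gives
\[
\Phi\le\min\Bigg\{2\sqrt{d\sum_i\frac{\alpha_i^2\min\{1,2H_i\}}{n_i}},\ \ \sum_i\frac{\alpha_iH_i}{\log\max\{2,n_i\}}\Bigg\}.
\]
For $\alpha_i=n_i/N$ we have $\|w\|_2=N^{-1/2}$ and $\Phi\le2\sqrt{d/N}$. Hence~\eqref{eq:new} implies~\eqref{eq:old}, without independence of the sources. For other weights it implies~\eqref{eq:old} with $\|w\|_2^2$ in place of $1/N$. The minimum in~\eqref{eq:new} never exceeds $b\max\{J,1\}$, and $\Phi$ tends to zero uniformly in $d$ as the $n_i$ grow.
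\end{remark}

Neither the deterministic term nor $\Phi$ can be improved.

\begin{theorem}[Optimality of both terms]\label{th:mainlow}
\begin{enumerate}
\item[(a)] If the sources have disjoint supports, there is a loss function $\ell(h,\cdot)$ with values in $\{0,b\}$ such that $|\LJ(h)-R_\alpha(h)|=b(J-1)_++b\rho$.
\item[(b)] In the classification setting, fix any weights, sample sizes and numbers $H_1,\dots,H_M\ge0$, and define $\Phi$ from them. There are sources with $H(P_i)\le H_i$ for which every ERM satisfies $\E[R_\alpha(\hat h)-\LS(\hat h)]\ge c\,\Phi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Relabelling outcomes makes the supports disjoint without changing $J$, $\rho$ or any $H_i$. Part (a) thus shows that the left side of~\eqref{eq:old} need not vanish even with unlimited data. The reason is that the self-information weights have mean $J$ rather than $1$. After normalization, \eqref{eq:norm} gives a vanishing bound.
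\end{remark}

\subsection{Federated Generalization for Non-Participating Clients}
Following~\cite{yuan,hu}, let $P_1,\dots,P_M$ now be independent draws from a meta-distribution $\Pi$. The expected risk on a non-participating client $P\sim\Pi$ is $R_{\bar P}$, where $\bar P=\E P$.

\begin{definition}[Entropy-constrained populations]
For $I,\bar H\in[0,\infty]$, let $\mathfrak P(I,\bar H)$ be the set of meta-distributions with $\E\,\KL(P\|\bar P)\le I$ and $H(\bar P)\le\bar H$.
\end{definition}

The quantity $\E\,\KL(P\|\bar P)$ is the mutual information between a client and one of its samples. When $H(\bar P)$ is finite, it equals $H(\bar P)-\E H(P)$. It therefore has the form of the entropy term in~\eqref{eq:old}, with the entropy of the mixture replacing the joint entropy.

\begin{definition}[Population entropy complexity]
Let $\varphi_t(x)=\min\{x,x^2/t\}$ and $q_k(I)=\min\{1,I/\log(1+k)\}$. For a probability vector $a$, define
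\[
\Lambda_a(k,q)=\inf_{t>0}\Big\{kt+q\sum_j\varphi_t(a_j)\Big\},\qquad
\Psi(a,I)=\sqrt{\min\{I,1\}}\,\|a\|_2+\sup_{k\in[1,d]}\Lambda_a\big(k,q_k(I)\big).
\]
Finally, put $\Xi(\alpha)=\Psi(\alpha,I)+\Psi(w,\bar H)$.
\end{definition}

\begin{theorem}[Entropy-aware gap on non-participating clients]\label{th:non}
Let $\Pi\in\mathfrak P(I,\bar H)$ and $\Gamma=\sup_h|R_{\bar P}(h)-\LS(h)|$. Then $\E\Gamma\le Cb\,\Xi(\alpha)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gamma\le Cb\Big(\Xi(\alpha)+\sqrt{\big(\min\{I,1\}\|\alpha\|_2^2+\|w\|_2^2\big)\log(1/\delta)}+\|\alpha\|_\infty\log(1/\delta)\Big).
\]
\end{theorem}

\begin{theorem}[Matching lower bounds]\label{th:nonlow}
In the classification setting, let $I\ge0$ and $\max\{1,I\}\le\bar H<\infty$.
\begin{enumerate}
\item[(a)] For any weights and sample sizes, there is $\Pi\in\mathfrak P(I,\bar H)$ under which every ERM satisfies $\E[R_{\bar P}(\hat h)-\LS(\hat h)]\ge c\,\Xi(\alpha)$.
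\item[(b)] Let all $n_i$ equal $n$ and let $\alpha$ be uniform. For every algorithm that maps the $M$ local data sets to a classifier $\tilde h$, possibly randomized and outside $\mathcal H$, there is $\Pi\in\mathfrak P(I,\bar H)$ with $\E R_{\bar P}(\tilde h)-\inf_{h\in\mathcal H}R_{\bar P}(h)\ge c\,\Xi(\alpha)$.
\end{enumerate}
\end{theorem}

The condition $I\le\bar H$ loses nothing, since the mutual information never exceeds $H(\bar P)$. For real $m\ge1$ and finite $I\ge0$, define
\begin{equation}\label{eq:psi}
\psi(m,I)=\sqrt{\frac{\min\{I,1\}}{m}}+\min\Bigg\{1,\ \frac{I}{\log(2+mI)},\ \sqrt{\frac dm},\ \sqrt{\frac{dI}{m\log(1+d)}}\Bigg\}.
\end{equation}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Under the conditions of Theorem~\ref{th:nonlow}(b),
\[
\inf_{\tilde h}\ \sup_{\Pi\in\mathfrak P(I,\bar H)}\Big[\E R_{\bar P}(\tilde h)-\inf_{h\in\mathcal H}R_{\bar P}(h)\Big]=\Theta\big(\psi(M,I)+\psi(Mn,\bar H)\big)
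\]
with universal constants. Uniformly weighted ERM attains this rate without knowing $I$ or $\bar H$.
\end{corollary}

\begin{remark}
The term $\psi(M,I)$ is the cost of non-participation, and no amount of local data removes it. For $d\le M$, it has the classical order $\sqrt{d/M}$ only when $I$ is at least of order $\log d$. At the other extreme, if $I\le\varepsilon\le1$, then $\lceil1/\varepsilon\rceil$ clients with enough local data give excess risk $O(\varepsilon)$ for every $d$. The classical rate asks for order $d/\varepsilon^2$ clients, while Pinsker's inequality alone bounds the participation gap by $O(\sqrt\varepsilon)$.
\end{remark}

\section{Methods}\label{sec:methods}
Since $\Xi(\alpha)$ is the true order of the worst-case gap, minimizing it minimizes that gap up to a constant.

\subsection{Capped Data-Size Aggregation}
For a cap $\tau\in\{n_1,\dots,n_M\}$, let
\[
N_\tau=\sum_i\min\{n_i,\tau\},\qquad \alpha_i^\tau=\frac{\min\{n_i,\tau\}}{N_\tau}.
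\]
Given $d$ and finite bounds $I,\bar H$, the server chooses the cap $\tau^*$ that minimizes $\psi(N_\tau/\tau,I)+\psi(N_\tau,\bar H)$. Let $\psi^*$ be the minimum value. Each client reports only its sample size.

\begin{theorem}[Optimal aggregation weights]\label{th:cap}
We have $\Xi(\alpha^{\tau^*})\le C\psi^*$, whereas $\Xi(\alpha)\ge c\psi^*$ for every probability vector $\alpha$.
\end{theorem}

\subsection{Client Selection}
The selection bounds in~\cite[Theorems 2 and 3]{wu} concern the self-information weighted risk and contain a multiple of $J$. For the ordinary risk, random selection has a gap that vanishes as more clients are selected.

\begin{corollary}[Selection gap]\label{cor:select}
Fix sources $P_1,\dots,P_M$ of finite entropy and let $I_\alpha=H(\sum_i\alpha_iP_i)-\sum_i\alpha_iH_i$. If the indices $i_1,\dots,i_K$ are drawn independently from $\alpha$, then
\[
\E\sup_h\Big|R_\alpha(h)-\frac1K\sum_{j=1}^KR_{P_{i_j}}(h)\Big|\le Cb\,\psi(K,I_\alpha).
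\]
\end{corollary}

\section{Examples}\label{sec:ex}
We report no experiments. The following two examples can be checked by hand.

\textbf{The weights must enter the statistical error:} Let $\mathcal Z=\{1,2,3\}$, $\alpha=(1,0)$, $n_1=1$ and $P_1=(1/e,1/e,1-2/e)$, and let $Z_2$ be constant. Take two hypotheses, with $\ell(h_1,z)=\one\{z=1\}$ and $\ell(h_2,z)=0.01$. The quantity that $h'$ maximizes is $0$ for $h_1$ and $0.01(H_1-1)>0$ for $h_2$, so $\mathcal E=0.03$. Since $J=H_1$, the right side of~\eqref{eq:old} tends to $0.03$ as $n_2\to\infty$. However, with probability $1-1/e$ the ERM is $h_1$, with $\LS(h_1)=0$ and $\LJ(h_1)=1/e$. Thus~\eqref{eq:old} fails for these weights at $\delta=1/2$.

\textbf{Favoring high entropy can harm non-participants:} In~\cite{wu}, a client's weight is proportional to the exponential of its empirical label entropy. Suppose that there is a single feature value. Half of the population always has label $+1$, and the other half has label $+1$ with probability $0.1$. The second type receives relative weight $0.1^{-0.1}0.9^{-0.9}\approx1.384$. As $n\to\infty$ and then $M\to\infty$, the weighted frequency of $+1$ tends to about $0.477$, although its population frequency is $0.55$. The ERM then predicts $-1$ and has excess risk $0.1$. Under uniform weights the excess risk tends to zero.

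\section{Conclusion}
We strengthened the entropy-aware bound of~\cite{wu} to one whose deterministic and complexity terms are each sharp. We also found the order of the worst-case gap on non-participating clients, and weights that minimize it. Our lower bounds are in expectation, and we do not claim that the dependence on $\delta$ is optimal. The lower bound against all algorithms assumes equal sample sizes. Whether other algorithms can beat weighted ERM for unequal sizes is left open.

\appendix

\subsection{Auxiliary Lemmas}
Let $\G=\{\ell(h,\cdot)/b:h\in\mathcal H\}$. For a finite signed measure $\nu$, write $\nu g=\sum_z\nu(z)g(z)$ and $\|\nu\|_\G=\sup_{g\in\G}|\nu g|\le\|\nu\|_1$. As $\mathcal Z$ is countable, the supremum may be restricted to a countable subset of $\G$ that is dense for pointwise convergence. We write $\delta_z$ for a point mass and $\hat P_i$ for the empirical measure of client $i$. The $\epsilon_j$ are independent uniform signs, independent of everything else.

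We use three standard facts. The first is symmetrization: $\E\|\sum_j(\nu_j-\E\nu_j)\|_\G\le2\E\|\sum_j\epsilon_j\nu_j\|_\G$ for independent $\nu_j$. The second is Khintchine's inequality $\|a\|_2/\sqrt3\le\E|\sum_j\epsilon_ja_j|\le\|a\|_2$. The third is that, for all points $z_j$ and reals $a_j$,
\begin{equation}\label{eq:vc}
\E\Big\|\sum_j\epsilon_ja_j\delta_{z_j}\Big\|_\G\le C_0\sqrt d\,\|a\|_2,
\end{equation}
where $C_0\ge1$ is universal. For indicators of a VC class, this is Dudley's inequality combined with the covering bound $(2/\varepsilon)^{Cd}$. That bound holds in $L^2(\mu)$ for every probability measure $\mu$~\cite[Theorems 8.1.3 and 8.3.18]{vershynin}, and we take $\mu\propto\sum_ja_j^2\delta_{z_j}$. The general case follows from $g=\int_0^1\one\{g>u\}\,du$.

\begin{lemma}[Upper estimates]\label{le:up}
Let $\nu_j$ be nonnegative measures with masses $a_j$. For every $t>0$,
\[
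\|a\|_2\le t+\sum_j\varphi_t(a_j),\qquad
\E\Big\|\sum_j\epsilon_j\nu_j\Big\|_\G\le C_0\Big(dt+\sum_j\varphi_t(a_j)\Big).
\]
\end{lemma}
\begin{proof}
In both inequalities, each index with $a_j>t$ contributes at most $a_j=\varphi_t(a_j)$. Let $A=\sum_{j:a_j\le t}a_j^2$. The first claim follows from $\sqrt A\le t+A/t$. For the second, write each remaining nonzero $\nu_j$ as $a_j\E\delta_{Y_j}$ with $Y_j\sim\nu_j/a_j$. By Jensen's inequality and~\eqref{eq:vc}, these indices contribute at most $C_0\sqrt{dA}\le C_0(dt+A/t)$.
\end{proof}

\begin{lemma}[Lower estimate]\label{le:low}
Let $\xi_j\sim\mathrm{Bernoulli}(p_j)$ be independent, let $a_j\ge0$, and put $X=\sum_ja_j\epsilon_j\xi_j$. For every $t>0$,
\[
\E|X|\ge\tfrac14\min\Big\{t,\ \sum_jp_j\varphi_t(a_j)\Big\}.
\]
If $a$ is a probability vector and all $p_j=s/k$, then $k\,\E|X|\ge\Lambda_a(k,s)/8$.
\end{lemma}
\begin{proof}
Discard indices with $a_j=0$. Let $Y=(\sum_ja_j^2\xi_j)^{1/2}$, and let $Y_j$ be the same expression without index $j$. By independence and Jensen's inequality,
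\[
\E Y=\sum_jp_ja_j^2\,\E(a_j^2+Y_j^2)^{-1/2}\ge\sum_jp_ja_j^2\,\E\frac1{a_j+Y_j}\ge\sum_j\frac{p_ja_j^2}{a_j+\E Y}.
\]
So either $\E Y>t$ or $\E Y\ge\frac12\sum_jp_j\varphi_t(a_j)$. Khintchine's inequality gives $\E|X|\ge\E Y/\sqrt3$, which proves the first claim. The second is trivial if $s=0$. Otherwise choose $t$ with $kt=s\sum_j\varphi_t(a_j)$, which is possible by continuity. Then $k\,\E|X|\ge kt/4$ and $\Lambda_a(k,s)\le2kt$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\emph{Deterministic part.} Since $\E\iota_i(Z_i)=J$,
\begin{equation}\label{eq:bias}
\LJ(h)-R_\alpha(h)=\sum_i\alpha_i\E\big[\ell(h,Z_i)(\iota_i(Z_i)-1)\big]\in\big[-b\rho,\ b(J-1+\rho)\big].
\end{equation}
Hence $|\LJ(h)-R_\alpha(h)|\le b(J-1)_++b\rho$.

Next, $\iota_i(z)=\log\frac1{P_i(z)}+H\big((Z_j)_{j\ne i}\mid Z_i=z\big)$. The last term is nonnegative with mean $J-H_i$, so it contributes between $0$ and $b(J-\sum_i\alpha_iH_i)$ to~\eqref{eq:bias}. The rest of~\eqref{eq:bias} is largest in absolute value at $h'$. There it is at most $\mathcal E$, because $|x(\log(1/x)-1)|\le1$ on $(0,1]$.

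For independent sources, $\iota_i(z)=\log\frac1{P_i(z)}+J-H_i$ and $J=\sum_iH_i$. Then
\[
\LJ(h)-JR_\alpha(h)=\sum_i\alpha_i\E\Big[\ell(h,Z_i)\log\frac1{P_i(Z_i)}\Big]-\sum_i\alpha_iH_iR_{P_i}(h),
\]
and both sums lie in $[0,b\|\alpha\|_\infty J]$.

It remains to control $W=\|\sum_i\alpha_i(\hat P_i-P_i)\|_\G$. Changing $Z_{ij}$ changes $W$ by at most $w_{ij}$. By McDiarmid's inequality, it suffices to show that $\E W\le C\Phi$.

\emph{An entropy estimate.} Let $P$ have entropy $H>0$ and a mode $z^*$. We claim that, for $\kappa>0$,
\begin{equation}\label{eq:ent}
\sum_{z\ne z^*}\min\big\{P(z),\sqrt{P(z)/\kappa}\big\}\le3\,r(\kappa,H).
\end{equation}
The sum is at most $1$. Let $D=\max\{2,\kappa,1/H\}$. For $z\ne z^*$ in the support, put $x=1/P(z)\ge2$ and $y=\max\{1,\kappa/x\}$. Since $(\log x)/x\le H$, we have $1/H\le2x$, and so $D\le2xy$. Therefore
\[
\log D\le2\log x+2(\sqrt y-1)\le3\sqrt y\log x .
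\]
The summand for $z$ equals $P(z)/\sqrt y$, which is at most $3P(z)\log(1/P(z))/\log D$. Summing proves~\eqref{eq:ent}.

\emph{Statistical part.} Discard clients with $\alpha_iH_i=0$, which contribute nothing to $W$. Fix $t>0$, and write $u_i=u_i(t)$ and $\kappa_i=n_iu_i^2$. Let $z_i^*$ be a mode of $P_i$. As $\hat P_i-P_i$ has total mass zero,
\[
\hat P_i-P_i=\sum_{z\ne z_i^*}\big(\hat P_i(z)-P_i(z)\big)(\delta_z-\delta_{z_i^*}).
\]
Split this sum between $T_i=\{z\ne z_i^*:P_i(z)\le1/\kappa_i\}$ and $U_i=\{z\ne z_i^*:P_i(z)>1/\kappa_i\}$. Using the $\ell_1$ norm, the sets $U_i$ contribute to $\E W$ at most
\[
2\sum_i\alpha_i\sum_{z\in U_i}\sqrt{P_i(z)/n_i}=2\sum_i\alpha_iu_i\sum_{z\in U_i}\sqrt{P_i(z)/\kappa_i}.
\]
The part coming from the $T_i$ is $\sum_{i,j}w_{ij}\one\{Z_{ij}\in T_i\}(\delta_{Z_{ij}}-\delta_{z_i^*})$ minus its mean. Symmetrize it, and apply Lemma~\ref{le:up} given the samples, once to the masses at $Z_{ij}$ and once to those at $z_i^*$. Since $n_i\varphi_t(\alpha_i/n_i)=\alpha_iu_i$, the contribution is at most $4C_0(dt+\sum_i\alpha_iu_iP_i(T_i))$. By~\eqref{eq:ent},
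\[
\E W\le12C_0\Big(dt+\sum_i\alpha_iu_i\,r(\kappa_i,H_i)\Big).
\]
Taking the infimum over $t$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:mainlow}}
For (a), define the loss on the support of each $P_i$ as $b\one\{\iota_i<1\}$, or on each as $b\one\{\iota_i>1\}$. These two choices attain the two endpoints in~\eqref{eq:bias}.

For (b), let $\mathcal H$ shatter $x_0,\dots,x_{d-1}$, and put $z_0=(x_0,+1)$. All distributions below are supported on $z_0$ and the points $(x_l,\pm1)$ with $1\le l\le d-1$. Let $\hat\mu=\sum_i\alpha_i\hat P_i$, $\mu=\E\hat\mu$, and
\[
A_l=\hat\mu(x_l,+1)+\hat\mu(x_l,-1),\qquad B_l=\hat\mu(x_l,+1)-\hat\mu(x_l,-1).
\]
By shattering, every ERM has $\LS(\hat h)=\frac12\sum_{l\ge1}(A_l-|B_l|)$. If $\mu(x_l,+1)=\mu(x_l,-1)$ for all $l\ge1$, then every classifier has $R_\mu\ge\frac12\sum_{l\ge1}\E A_l$. In that case
\begin{equation}\label{eq:erm}
\E[R_\mu(\hat h)-\LS(\hat h)]\ge\tfrac12\sum_{l\ge1}\E|B_l|.
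\end{equation}

If all $\alpha_iH_i=0$, then $\Phi=0$ and we take every $P_i=\delta_{z_0}$. Otherwise the sum $F(t)$ in~\eqref{eq:Phi} is continuous, bounded, and equal to a positive constant for small $t$. Choose $t>0$ with $F(t)=(d-1)t$, so that $\Phi\le3F(t)$. At this $t$, write $\kappa_i=n_iu_i^2$, $r_i=r(\kappa_i,H_i)$ and $f_i=\alpha_iu_ir_i$. Thus $F(t)=\sum_if_i$.

To \emph{assign} a set of $k$ indices to client $i$ means to let $P_i$ spread mass $s=r_i/8$ uniformly over the corresponding $2k$ points $(x_l,\pm1)$, with the remaining mass at $z_0$. Clients without an assignment get $\delta_{z_0}$. We check that $k\le\max\{1,r_i\kappa_i\}$ implies $H(P_i)\le H_i$. This is clear if $r_i=0$. Otherwise let $D=\max\{2,\kappa_i,1/H_i\}$. Then $k/r_i\le\max\{1/r_i,\kappa_i\}\le D^2$ and $16e\le D^6$, so
\[
H(P_i)\le s\log\frac{2ek}s\le\frac{r_i}8\big(\log(16e)+2\log D\big)\le r_i\log D\le H_i .
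\]

\emph{Case 1: the clients with $f_i\ge t$ carry at least half of $F(t)$.} For each of them let $k_i=\max\{1,\lfloor r_i\kappa_i\rfloor\}$. Since $n_iu_i\le\alpha_i/t$, we have $k_i\le f_i/t$, and hence $\sum_ik_i\le d-1$. Assign to these clients disjoint sets of sizes $k_i$. Apply Lemma~\ref{le:low} to each index of client $i$, with $t_i=f_i/k_i$ in place of $t$. As $k_i\ge r_i\kappa_i/2$, we have $\alpha_i/(n_it_i)=k_i/(n_iu_ir_i)\ge u_i/2$. The sum of $\E|B_l|$ over the indices of client $i$ is therefore at least
\[
\frac14\min\Big\{f_i,\ \frac{r_i\alpha_i}8\min\Big\{1,\frac{\alpha_i}{n_it_i}\Big\}\Big\}\ge\frac{f_i}{64}.
\]

\emph{Case 2: the clients with $f_i<t$ carry at least half of $F(t)$.} Place them one by one into $d-1$ groups, always choosing a group whose load $\sum f_i$ is smallest. The smallest load never exceeds $t$, so each final load $F_l$ is at most $2t$. Assign the single index $l$ to all clients of group $l$. Lemma~\ref{le:low} gives $\E|B_l|\ge\frac14\min\{t,F_l/8\}=F_l/32$.

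In both cases $R_\mu=R_\alpha$, and the right side of~\eqref{eq:erm} is at least $F(t)/256\ge\Phi/768$. \qed

\subsection{Proof of Theorem~\ref{th:non}}
The next lemma handles both the sampling of clients and the sampling of data.

\begin{lemma}[Random measures of bounded information]\label{le:key}
Let $Q_j$ be identically distributed random probability measures, not necessarily independent, with mean $\mu$ and $\E\,\KL(Q_1\|\mu)\le I$. For every probability vector $a$,
\[
\E\Big\|\sum_j\epsilon_ja_j(Q_j-\mu)\Big\|_\G\le C\,\Psi(a,I).
\]
\end{lemma}
\begin{proof}
We may assume $I>0$, and we write $q_k=q_k(I)$. Almost surely each $Q_j$ is carried by the support of $\mu$. On that support let $V_j(z)=Q_j(z)/\mu(z)-1$, and write $\E^*f(V)=\E\sum_z\mu(z)f(V_1(z))$.

The function $f(v)=(1+v)\log(1+v)-v$ is nonnegative, and $\E^*f(V)\le I$. On $[-1,1]$ we have $f(v)\ge v^2/4$, since $f''\ge1/2$ there. For $v\ge0$ we have $f(v)\ge\frac v2\log(1+v)$, since $\log(1+v)\ge2v/(2+v)$. Also $\E^*V_+\le1$ and $1/q_v\le1+\log(1+v)/I$. It follows that
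\begin{equation}\label{eq:mom}
\E^*\big[V^2\one\{V\le1\}\big]\le4\min\{I,1\},\qquad \E^*\Big[\frac V{q_V}\one\{V>1\}\Big]\le3 .
\end{equation}
We split $Q_j-\mu=\mu V_j$ into three measures according to the value of $V_j$.

\emph{The range $V_j\le1$.} By the $\ell_1$ bound, Jensen's inequality and~\eqref{eq:mom}, its contribution is at most
\[
\sum_z\mu(z)\,\E\Big(\sum_ja_j^2V_j(z)^2\one\{V_j(z)\le1\}\Big)^{1/2}\le2\sqrt{\min\{I,1\}}\,\|a\|_2 .
\]

\emph{The range $1<V_j\le d$.} Take any $T>\sup_{k\in[1,d]}\Lambda_a(k,q_k)$. For each $v\in[1,d]$ there is $t$ with $vt+q_v\sum_j\varphi_t(a_j)<T$. In particular $t<T/v$, so
\[
\sum_j\varphi_T(a_jv)=v\sum_j\varphi_{T/v}(a_j)\le v\sum_j\varphi_t(a_j)\le\frac{Tv}{q_v}.
\]
Use the $\ell_1$ bound again, and apply the first inequality of Lemma~\ref{le:up} at each $z$. Since the $V_j$ are identically distributed, the contribution is at most
\[
T+\E^*\Big[\one\{1<V\le d\}\sum_j\varphi_T(a_jV)\Big]\le4T .
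\]

\emph{The range $V_j>d$.} This part of $Q_j-\mu$ is a nonnegative measure of some mass $\beta_j\le1$. By~\eqref{eq:mom} and the monotonicity of $q_v$, we have $\E\beta_j\le3q_d$. Since $\varphi_t(a_j\beta_j)\le\beta_j\varphi_t(a_j)$, Lemma~\ref{le:up} bounds the contribution by $C_0(dt+3q_d\sum_j\varphi_t(a_j))$ for every $t$. It is thus at most $3C_0\Lambda_a(d,q_d)$.

Adding the three bounds and letting $T$ decrease to the supremum proves the lemma.
\end{proof}

Now $\Gamma/b=\|\sum_i\alpha_i\hat P_i-\bar P\|_\G$, and
\[
\sum_i\alpha_i\hat P_i-\bar P=\sum_i\alpha_i(P_i-\bar P)+\sum_{i,j}w_{ij}(\delta_{Z_{ij}}-P_i).
\]
By symmetrization and Lemma~\ref{le:key}, the first sum has expected norm at most $C\Psi(\alpha,I)$. Given the $P_i$, the second sum is the centered version of $\sum_{i,j}w_{ij}(\delta_{Z_{ij}}-\bar P)$, whose terms are conditionally independent. Its expected norm is therefore at most $2\E\|\sum_{i,j}\epsilon_{ij}w_{ij}(\delta_{Z_{ij}}-\bar P)\|_\G$. Each $Z_{ij}$ has law $\bar P$, and $\E\,\KL(\delta_{Z_{ij}}\|\bar P)=H(\bar P)$. Lemma~\ref{le:key} gives the bound $C\Psi(w,\bar H)$. This proves the claim in expectation.

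For the tail we use the inequality of Klein and Rio~\cite[Theorem 1.1]{klein}. Let $X$ be the supremum of countably many sums $\sum_if_i(X_i)$, where the $X_i$ are independent. Suppose that each summand is centered and at most $U$ in absolute value, and that each sum has variance at most $v$. Then
\[
\Pr(X\ge\E X+x)\le\exp\Big(-\frac{x^2}{2v+4U\E X+3Ux}\Big).
\]
Hence $X\le2\E X+\sqrt{2v\log(1/\delta)}+4U\log(1/\delta)$ with probability at least $1-\delta$. Apply this to the summands $\pm\alpha_i(\hat P_i-\bar P)g$ with $U=\|\alpha\|_\infty$. By Pinsker's inequality, $\mathrm{Var}(P_ig)\le\min\{I,1\}$, so $\mathrm{Var}(\hat P_ig)\le\min\{I,1\}+1/n_i$. We may therefore take $v=\min\{I,1\}\|\alpha\|_2^2+\|w\|_2^2$. \qed

\subsection{Proof of Theorem~\ref{th:nonlow}}
\emph{Reduction.} For real $v\in[1,d]$, the integer $k=\min\{\lfloor v\rfloor,d-1\}$ lies in $[v/2,v]$. So $\Lambda_a(v,q_v)\le2\Lambda_a(k,q_k)$. Also $q_1(\bar H)=1$, and $\|w\|_2\le\Lambda_w(1,1)$ by Lemma~\ref{le:up}. Put $\gamma=\sqrt{\min\{I,1\}}$. It suffices to prove, for each integer $1\le k\le d-1$, lower bounds of the three orders
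\begin{equation}\label{eq:three}
\Lambda_\alpha(k,q_k(I)),\qquad\Lambda_w(k,q_k(\bar H)),\qquad\gamma\|\alpha\|_2 .
\end{equation}
When $I=0$, only the second is needed.

\emph{Three populations.} Keep the points $x_l$ and $z_0$ from the proof of Theorem~\ref{th:mainlow}. For $\theta\in[-1,1]^k$ and $s\in[0,1]$, define
\[
\nu_{k,s}^\theta(z_0)=1-s,\qquad \nu_{k,s}^\theta(x_l,y)=\frac{s(1+\theta_ly)}{2k}\quad(1\le l\le k,\ y=\pm1).
\]
Let $s=q_k(I)/8$ and $\lambda=q_k(\bar H)/8$, so that $s\le\lambda$. A client's distribution $P$ is generated in one of three ways.
\begin{enumerate}
\item[(A)] Draw $Y\sim\nu_{k,s}^\theta$ and set $P=\frac12\nu_{k,\lambda}^0+\frac12\delta_Y$.
\item[(B)] Set $P=\nu_{k,\lambda}^\theta$.
\item[(C)] Draw a sign $V$ with mean $\theta\in[-1,1]$ and set $P=\nu_{1,1}^{\gamma V}$.
\end{enumerate}
We check that all three belong to $\mathfrak P(I,\bar H)$. In (A) and (B), $\bar P$ puts mass at most $\lambda$ outside $z_0$, on $2k$ points. As $\bar H\ge1$,
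\[
H(\bar P)\le\lambda\log k+\lambda\log(2e/\lambda)\le\bar H/8+\tfrac18\log(16e)\le\bar H .
\]
In (C), $H(\bar P)\le\log2\le\bar H$.

The mutual information is zero in (B). For the other two populations, recall that $\E\,\KL(P\|\bar P)\le\E\,\KL(P\|P^0)$ for every fixed distribution $P^0$. In (C), take $P^0=\nu_{1,1}^0$. Bounding the divergence by the $\chi^2$ divergence gives $\gamma^2\le I$. In (A), take $P^0=\frac12\nu_{k,\lambda}^0+\frac12\delta_{z_0}$. Then $P=P^0$ with probability $1-s$. Since $\lambda\ge1/(8k)$, we always have $P/P^0\le1+2k/\lambda\le1+16k^2\le(1+k)^5$. The information is thus at most $5s\log(1+k)\le I$.

\emph{Part (a).} Take $\theta=0$, so that~\eqref{eq:erm} applies with $\mu=\bar P$. In (A), for $1\le l\le k$, the conditional mean $\E[B_l\mid P_1,\dots,P_M]$ is distributed as $\frac12\sum_i\alpha_i\epsilon_i\xi_i$ with independent $\xi_i\sim\mathrm{Bernoulli}(s/k)$. Jensen's inequality and Lemma~\ref{le:low} give $\sum_l\E|B_l|\ge\Lambda_\alpha(k,s)/16$. In (B), Lemma~\ref{le:low} gives $\sum_l\E|B_l|\ge\Lambda_w(k,\lambda)/8$. In (C), the conditional mean of $B_1$ is $\gamma\sum_i\alpha_iV_i$, so $\E|B_1|\ge\gamma\|\alpha\|_2/\sqrt3$. Since $\Lambda_a(k,q/8)\ge\Lambda_a(k,q)/8$, we obtain the three orders in~\eqref{eq:three}.

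\emph{Part (b).} We use Assouad's argument, as in the classical lower bounds for VC classes~\cite[Chapter 14]{dgl}. Suppose that $m$ independent draws from $\nu_{k,\sigma}^\theta$ are observed, where $\sigma>0$ and $\theta$ is uniform on $\{\pm\eta\}^k$ with $\eta=\frac14\min\{1,\sqrt{k/(m\sigma)}\}$. If two values of $\theta$ differ in one coordinate, the divergence between the laws of the observations is
\[
\frac{m\sigma}k\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3m\sigma\eta^2}k\le\frac3{16}.
\]
By Pinsker's inequality their total variation distance is below $1/2$. So any randomized rule gets the sign of each $\theta_l$ wrong with probability at least $1/4$.

In all three populations, $\mathcal H$ contains a Bayes classifier for $\bar P$, and it labels $x_l$ by the sign of $\theta_l$.

In (B), the data are $Mn$ draws from $\nu_{k,\lambda}^\theta$, and each wrong sign costs $\lambda\eta/k$. The excess risk, averaged over $\theta$, is at least $\frac1{16}\min\{\lambda,\sqrt{k\lambda/(Mn)}\}$.

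In (A), the data are generated from $Y_1,\dots,Y_M$ by a kernel that does not depend on $\theta$. So $\tilde h$ is a randomized function of $M$ draws from $\nu_{k,s}^\theta$. Each wrong sign costs $s\eta/(2k)$, which gives $\frac1{32}\min\{s,\sqrt{ks/M}\}$.

In (C), $\tilde h$ is likewise a randomized function of $V_1,\dots,V_M$, which amount to $M$ draws from $\nu_{1,1}^\theta$. A wrong sign costs $\gamma\eta$, which gives $\gamma/(16\sqrt M)$.

If $a$ is uniform on $m$ coordinates, then
\begin{equation}\label{eq:unif}
\Lambda_a(k,q)=\inf_{t>0}\Big\{kt+q\min\Big\{1,\frac1{mt}\Big\}\Big\}=\min\big\{q,\,2\sqrt{kq/m}\big\}.
\end{equation}
The three bounds thus have the orders in~\eqref{eq:three}. In each case some value of $\theta$ gives at least the average. \qed

\subsection{Proof of Theorem~\ref{th:cap} and Corollaries~\ref{cor:minimax} and~\ref{cor:select}}

\begin{lemma}[Closed form]\label{le:closed}
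Let $a$ be a probability vector, $m\ge1$ a real number, and $0\le I<\infty$. If $\|a\|_\infty\le1/m$, then $\Psi(a,I)\le C\psi(m,I)$. If some set of at most $m$ coordinates carries mass at least $1/2$, then $\Psi(a,I)\ge c\psi(m,I)$.
\end{lemma}
\begin{proof}
Write $q_k=q_k(I)$, $g_k=\min\{q_k,\sqrt{kq_k/m}\}$ and $\psi_0=\sqrt{\min\{I,1\}/m}+\sup_{k\in[1,d]}g_k$.

In the first case, $\|a\|_2^2\le1/m$ and $\sum_j\varphi_t(a_j)\le\min\{1,1/(mt)\}$. The second equality in~\eqref{eq:unif} holds for real $m$ and gives $\Psi\le2\psi_0$. In the second case, the coordinates with $a_j\ge1/(4m)$ carry mass at least $1/4$. So $\|a\|_2^2\ge1/(16m)$ and $\sum_j\varphi_t(a_j)\ge\frac1{16}\min\{1,1/(mt)\}$, which gives $\Psi\ge\psi_0/16$.

It remains to compare $\psi_0$ with $\psi$. Let $x=mI$ and $q^*=\min\{1,I/\log(2+x)\}$. The second term of~\eqref{eq:psi} equals $\min\{q^*,\sqrt{dq_d/m}\}$.

For the lower bound take $k=\min\{d,1+x\}$, so that $q_k\ge q^*$. If $k=d$, then $g_k\ge\min\{q^*,\sqrt{dq_d/m}\}$. Otherwise $k/m\ge I\ge q^*/2$, and so $g_k\ge q^*/\sqrt2$.

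For the upper bound, $kq_k$ is nondecreasing in $k$, so $g_k\le\sqrt{dq_d/m}$. Let $k_0=\sqrt{2+x}$. If $k\ge k_0$, then $g_k\le q_k\le2q^*$. If $k<k_0$, then $g_k\le\min\{1,\sqrt{2k_0I/m}\}$. When $x\le1$, we have $I\le1$ and this is at most $2\sqrt{I/m}$. When $x>1$, it is at most $\min\{1,2Ix^{-1/4}\}\le Cq^*$. Thus $g_k\le C\psi(m,I)$ in every case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cap}]
The client weights $\alpha_i^\tau$ are at most $\tau/N_\tau$, and the induced sample weights are at most $1/N_\tau$. Lemma~\ref{le:closed} gives the upper bound.

Given any $\alpha$, choose a weighted median $\tau\in\{n_1,\dots,n_M\}$, so that $\{i:n_i\ge\tau\}$ and $\{i:n_i\le\tau\}$ both have $\alpha$-mass at least $1/2$. The first set contains at most $N_\tau/\tau$ clients. The clients in the second hold at most $N_\tau$ samples, and these carry at least half of $w$. By Lemma~\ref{le:closed}, $\Xi(\alpha)\ge c\,[\psi(N_\tau/\tau,I)+\psi(N_\tau,\bar H)]\ge c\psi^*$.
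\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For uniform weights, Lemma~\ref{le:closed} shows that $\Xi(\alpha)$ has order $\psi(M,I)+\psi(Mn,\bar H)$. The excess risk of an ERM is at most $2\Gamma$. Now apply Theorems~\ref{th:non} and~\ref{th:nonlow}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
The measures $P_{i_j}$ are independent and identically distributed with mean $\mu=\sum_i\alpha_iP_i$, and $\E\,\KL(P_{i_1}\|\mu)=I_\alpha$. Apply symmetrization, Lemma~\ref{le:key} and Lemma~\ref{le:closed}.
\end{proof}

\end{document}
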